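# A Short Proof of Label Efficiency in Conformal Prediction

Claude

*Autonomous unpublished manuscript*

## Abstract

Conformal prediction turns a score function and a labeled calibration set into prediction sets with guaranteed coverage. When each label has a price, one must also decide how many labels to buy. Ilyas, Ko, Tang, Wu and Zhang (2026) proposed a stopping rule for this decision and showed that, on $n$ examples, its expected cost is within $\tilde O(n^{2/3})$ of that of the best fixed calibration size. Their proof constructs a surrogate cost, shows that it is discretely convex, and tracks its minimizer using time-uniform empirical-process bounds. We prove the same theorem, for the same rule and under the same assumption, without these steps. No fixed calibration size can beat a predictor that knows the true score quantile, and Hoeffding's inequality at a single threshold shows that the rule nearly matches that predictor. The resulting regret bound is $16\alpha^{-1}n^{2/3}\sqrt{\log n}$ for large $n$, where $\alpha$ is the miscoverage level.

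## 1. Introduction

Conformal prediction answers an input $x$ with a set of labels that contains the true label with probability at least $1-\alpha$. In its split form, it keeps every label whose score is below a threshold, and it estimates that threshold from $m$ labeled examples. For coverage to hold with high probability over these examples, the threshold needs a safety margin. The margin shrinks as $m$ grows, so additional labels buy smaller sets.

Ilyas et al. (2026) put a price on both sides of this trade. Out of $n$ examples, each queried one costs one unit, and each remaining one costs the normalized size of its prediction set. Their main theorem says that a particular data-dependent choice of $m$ has regret $\tilde O(n^{2/3})$ against the best fixed choice.

We show that the theorem can be proved without learning anything about where the best choice lies. Let $\sigma$ be the expected normalized set size at the true $(1-\alpha)$-quantile of the score. Every fixed calibration size costs at least $n\sigma$, and the stopping rule costs at most $n\sigma+\tilde O(n^{2/3})$. Both inequalities have short, direct proofs.

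**Contributions and roadmap.** The problem, the rule and the no-regret theorem are due to Ilyas et al. Our contribution is the proof.

1. Section 3 recalls the cost model.
2. Section 4 recalls the stopping rule and states the theorem, with a regret bound that depends on neither the distribution nor the number of classes.
3. Section 5 reduces the theorem to four elementary lemmas, and Appendix A gives complete proofs. The only outside result used is Hoeffding's inequality.

## 2. Related Work

We describe the earlier proof and then the sources of our ingredients.

**Conformal prediction with costly labels.** The only earlier proof we know of is that of Ilyas et al. (2026, Theorem 4.5). It uses seven lemmas. These establish convexity of the miscoverage curve, regularity of its inverse, and discrete convexity of a surrogate cost. They then bound the surrogate's increments, locate its minimizer, and show that the rule stops after that minimizer. The surrogate is tied to the data by the time-uniform bound of Howard & Ramdas (2022) and the Dvoretzky–Kiefer–Wolfowitz inequality. Our proof has no surrogate, no inverse curve, and no concentration that is uniform over thresholds.

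We keep three of their ideas. Our Lemma 5.1 is the tangent-line form of their convexity lemma for the miscoverage curve. Testing the stopping condition at a deterministic time, as in Lemma 5.4(b), follows Step 1 of their proof. They also note that $n\sigma$ is a lower bound on their surrogate, but use this only to show that the optimal cost is $\Omega(n)$. We prove that bound for the true cost and make it the benchmark for the whole argument.

**Size of conformal prediction sets.** Lower bounds on set size at a given coverage go back to the lemma of Neyman & Pearson (1933), which Sadinle et al. (2019) apply to set-valued classification. Barber et al. (2021) combine convexity of the optimal size with Jensen's inequality. Lemma 5.2 is an argument of this kind, joined to the usual rank proof of marginal coverage (Vovk et al., 2005). For upper bounds, Le Bars & Humbert (2025, Proposition 1) compare the conformal threshold with a slightly higher population quantile at a fixed calibration size. Lemma 5.4(a) makes that comparison for all relevant sizes at once. The balance $m\approx n/\sqrt m$ behind the exponent $2/3$ is familiar from explore-then-commit strategies (Lattimore & Szepesvári, 2020, Chapter 6).

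## 3. Problem Formulation

Let $(X,Y),(X_1,Y_1),\dots,(X_n,Y_n)$ be i.i.d. in $\mathcal X\times\mathcal Y$, with $|\mathcal Y|=K$. Fix a score $s:\mathcal X\times\mathcal Y\to\mathbb R$ and parameters $\alpha,\delta\in(0,1)$. Logarithms are natural.

### 3.1. Split Conformal Prediction

A threshold $q\in[-\infty,\infty]$ defines the sets $T_q(x)=\{y:s(x,y)\le q\}$. Let $S^\star=s(X,Y)$ and $S=s(X,\widetilde Y)$, where $\widetilde Y$ is an independent uniform label. The coverage and the expected normalized size of $T_q$ are
$$
F(q):=\Pr(S^\star\le q),\qquad G(q):=\Pr(S\le q)=\frac{\mathbb E|T_q(X)|}{K}.
$$
Their empirical versions are
$$
\widehat F_m(q):=\frac1m\sum_{i=1}^m\mathbf 1\{s(X_i,Y_i)\le q\},\qquad
\widehat G(q):=\frac1n\sum_{i=1}^n\frac{|T_q(X_i)|}{K}.
$$
All four functions are nondecreasing. The safety margin after $m$ labels is
$$
r_m:=0.85\sqrt{h_m/m},\qquad h_m:=\log\log(2m)+0.72\log(10.4/\delta).
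$$
Since $h_m\ge\log\log2+0.72\log10.4>5/4$, we have
$$
r_m\ge\frac{0.95}{\sqrt m}\ge\frac1{m+1}.\tag{1}
$$
Put $p_m:=1-\alpha+r_m$. If $p_m<1$, the conformal threshold $\hat q_m$ is the least $q$ with $\widehat F_m(q)\ge p_m$. Otherwise $\hat q_m:=+\infty$.

### 3.2. Cost Minimization

For $1\le m\le n$, the *expected cost* and the *realized cost* are
$$
C(m):=m+(n-m)\,\mathbb E\,G(\hat q_m),\qquad
\widehat C(m):=m+(n-m)\,\widehat G(\hat q_m).
$$
Both lie in $[0,n]$. Let $m^\star$ minimize $C$. The *regret* of a random calibration size $\hat m$ is $\mathbb E[C(\hat m)]-C(m^\star)$.

## 4. No-regret Stopping Rule

The following rule and assumption are Definition 4.3 and Assumption 4.4 of Ilyas et al.

**Definition 4.1** (Stopping rule). Let $\beta_m:=1-\widehat G(\hat q_m)$, $t_m:=\alpha-r_m$, and
$$
\eta_m:=0.85\sqrt{\frac{\log(1+\log m)+\max\{7,\,0.8\log(1612n)\}}{m}}.
$$
When $t_m>0$ and $t_m+t_{m+1}>0$, put
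$$
a_m:=\frac{2\eta_m}{t_m}+\sqrt{\frac{\log(4n/\delta)}{n}},\qquad
u_m:=\frac{2(r_m-r_{m+1})}{t_m+t_{m+1}},
$$
$$
\underline\Delta_m:=\beta_m-a_m-(n-m-1)u_m.
$$
In all other cases put $\underline\Delta_m:=-\infty$. The calibration size $\hat m$ is the first $m\le n$ with $\underline\Delta_m\ge0$, or $n$ if there is none.

**Assumption 4.2** (Monotone density ratio). The scores $S^\star$ and $S$ have continuous densities $f_{S^\star}$ and $f_S$, and $f_{S^\star}/f_S$ is nonincreasing on the range $\{f_S>0\}$ of the scores.

**Theorem 4.3** (Main Theorem). *There is an $n_0=n_0(\alpha,\delta)$ such that, under Assumption 4.2 and for all $n\ge n_0$,*
$$
\max\big\{\mathbb E[C(\hat m)],\ \mathbb E[\widehat C(\hat m)]\big\}\le C(m^\star)+R_n,
\qquad R_n:=\frac{16}{\alpha}\,n^{2/3}\sqrt{\log n}.
$$
*Moreover, $C(m^\star)\ge(1-\alpha)n/K$. Hence $R_n=\tilde O(n^{2/3})$ and $R_n/C(m^\star)\to0$.*

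For $n<n_0$ both expectations are below $n_0$, so adding this constant to $R_n$ gives a bound for every $n$.

Ilyas et al. state their theorem for $C(\hat m)$ and work with $\widehat C(\hat m)$ in its proof, so we cover both. Their remainder includes $(n-m)a_m$ at $m=\lceil n^{2/3}/\log n\rceil$, which has order $n^{2/3}\log n$. The bound above is therefore slightly sharper. They also first introduce $C$ with a fixed-sample margin in place of $r_m$, and Remark A.1 covers that version.

## 5. Analysis of the Stopping Rule

Assumption 4.2 is in force from here on. Since $F$ is continuous, we can choose $q^\star\in\mathbb R$ with
$$
F(q^\star)=1-\alpha,\qquad\text{and set}\qquad \sigma:=G(q^\star).
$$
A predictor that is told $q^\star$ needs no labels and pays $n\sigma$. We compare first the fixed sizes, and then the stopping rule, with this number. The proofs are in Appendix A.

### 5.1. A Lower Bound on the Cost Function

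The monotone density ratio enters through a single inequality: coverage, as a function of size, lies below its tangent lines.

**Lemma 5.1** (Tangent inequality). *There is a function $\rho:\mathbb R\to[0,\infty)$ such that, for all $v\in\mathbb R$ and $w\in[-\infty,\infty]$,*
$$
F(w)-F(v)\le\rho(v)\big(G(w)-G(v)\big).\tag{2}
$$
*In particular, $\rho(v)\ge1-F(v)$.*

Inequality (2) is linear in $F(w)$ and $G(w)$, so it can be averaged over a random threshold $w$. A threshold with mean coverage at least $1-\alpha$ must then have mean size at least $\sigma$.

**Lemma 5.2** (No fixed size beats the true quantile). *For every $1\le m\le n$ we have $C(m)\ge n\sigma$. Also, $(1-\alpha)/K\le\sigma\le1-\alpha$.*

### 5.2. Behavior of the Stopping Rule

Set
$$
m_0:=\frac{n^{2/3}}{9},\qquad
\varepsilon:=\sqrt{\frac{\log n}{m_0}},\qquad
M:=\lceil n\varepsilon\rceil,\qquad
\bar\sigma:=\sigma+\frac{4\varepsilon}{\alpha}.
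$$
Since $\beta_m\le1$, the rule cannot stop while $(n-m-1)u_m>1$. This condition does not involve the data.

**Lemma 5.3** (The rule never stops early). *For all $m\ge1$,*
$$
\frac{r_m}{10(m+1)}\le r_m-r_{m+1}\le\frac{r_m}{m+1}.\tag{3}
$$
*Consequently, $\hat m\ge m_0$ for every realization of the data.*

With high probability, one deterministic threshold with coverage slightly above $1-\alpha$ dominates every $\hat q_m$ with $m\ge m_0$. This keeps the sets small, which in turn makes the rule stop.

**Lemma 5.4** (One threshold suffices). *For $n\ge n_0(\alpha,\delta)$, there is an event $E$ with $\Pr(E^c)\le2/n$ on which*

*(a) $G(\hat q_m)\le\bar\sigma$ and $\widehat G(\hat q_m)\le\bar\sigma$ for all $m_0\le m\le n$;*

*(b) $\hat m\le M$.*

### 5.3. Cost Comparison

*Proof sketch of Theorem 4.3.* On $E$, the rule buys at most $M$ labels and pays at most $n\bar\sigma$ for its prediction sets. The complement of $E$ adds $O(1)$ in expectation. Every fixed size costs at least $n\sigma$, so the regret is at most $M+n(\bar\sigma-\sigma)+O(1)=O(n\varepsilon/\alpha)$. Appendix A gives the calculation. $\square$

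## References

Barber, R. F., Candès, E. J., Ramdas, A., and Tibshirani, R. J. The limits of distribution-free conditional predictive inference. *Information and Inference*, 2021. arXiv:1903.04684.

Hoeffding, W. Probability inequalities for sums of bounded random variables. *Journal of the American Statistical Association*, 58:13–30, 1963.

Howard, S. R. and Ramdas, A. Sequential estimation of quantiles with applications to A/B testing and best-arm identification. *Bernoulli*, 2022.

Ilyas, A., Ko, J., Tang, J., Wu, Z. S., and Zhang, J. Provably label-efficient conformal prediction. *International Conference on Machine Learning*, PMLR 306, 2026.

Lattimore, T. and Szepesvári, C. *Bandit Algorithms*. Cambridge University Press, 2020.

Le Bars, B. and Humbert, P. On volume minimization in conformal regression. arXiv:2502.09985, 2025.

Neyman, J. and Pearson, E. S. On the problem of the most efficient tests of statistical hypotheses. *Philosophical Transactions of the Royal Society A*, 231:289–337, 1933.

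Sadinle, M., Lei, J., and Wasserman, L. Least ambiguous set-valued classifiers with bounded error levels. *Journal of the American Statistical Association*, 2019. arXiv:1609.00451.

Vovk, V., Gammerman, A., and Shafer, G. *Algorithmic Learning in a Random World*. Springer, 2005.

## A. Proofs for Sections 4 and 5

We use the following inequality of Hoeffding (1963). If $\bar Z$ is the average of $k$ i.i.d. variables in $[0,1]$ and $\varepsilon>0$, then each of the events $\bar Z>\mathbb E\bar Z+\varepsilon$ and $\bar Z<\mathbb E\bar Z-\varepsilon$ has probability at most $e^{-2k\varepsilon^2}$.

All $O(\cdot)$ and $o(\cdot)$ terms below are deterministic and depend only on $n$, $\alpha$ and $\delta$.

**Proof of Lemma 5.1.** For every Borel set $A$,
$$
\Pr(S^\star\in A)\le\sum_{y\in\mathcal Y}\Pr(s(X,y)\in A)=K\Pr(S\in A).\tag{4}
$$
Thus $f_{S^\star}\le Kf_S$, and the density ratio extends to a nonincreasing function $\rho:\mathbb R\to[0,K]$ with $f_{S^\star}=\rho f_S$. The left side of (2) minus the right side equals
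$$
\int_v^w\big(\rho(\tau)-\rho(v)\big)f_S(\tau)\,d\tau.
$$
If $w\ge v$, the integrand is nonpositive. If $w<v$, it is nonnegative and the orientation is reversed. This proves (2). Taking $w=+\infty$ gives $1-F(v)\le\rho(v)(1-G(v))\le\rho(v)$. $\square$

**Proof of Lemma 5.2.** We first check that $\mathbb E F(\hat q_m)\ge1-\alpha$. This is clear when $\hat q_m=+\infty$. Otherwise $p_m\le1$, and $\hat q_m$ is the $k$-th smallest calibration score, where $k=\lceil mp_m\rceil$. The calibration scores and $S^\star$ are i.i.d. and almost surely distinct, so the rank of $S^\star$ among these $m+1$ values is uniform. By (1),
$$
\mathbb E F(\hat q_m)=\Pr(S^\star\le\hat q_m)=\frac{k}{m+1}\ge p_m-\frac1{m+1}\ge1-\alpha.
$$
Let $\lambda:=\rho(q^\star)\ge\alpha>0$. Apply (2) with $v=q^\star$ and $w=\hat q_m$, and take expectations:
$$
0\le\mathbb E F(\hat q_m)-(1-\alpha)\le\lambda\big(\mathbb E G(\hat q_m)-\sigma\big).
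$$
Hence $C(m)\ge m+(n-m)\sigma\ge n\sigma$.

For the bounds on $\sigma$, (4) gives $1-\alpha\le K\sigma$. Taking $v=q^\star$ and $w=\pm\infty$ in (2) gives $\alpha\le\lambda(1-\sigma)$ and $\lambda\sigma\le1-\alpha$. Therefore $\alpha\sigma\le(1-\alpha)(1-\sigma)$, which simplifies to $\sigma\le1-\alpha$. $\square$

**Proof of Lemma 5.3.** We have $0\le h_{m+1}-h_m\le1/m$. Indeed, the difference is $\log2$ for $m=1$, and for $m\ge2$ the mean value theorem bounds it by $1/(m\log(2m))$. Let $z:=r_{m+1}/r_m$. Since $h_m>5/4$,
$$
(m+1)(1-z^2)=1-\frac{m(h_{m+1}-h_m)}{h_m}\in\Big[\frac15,\,1\Big].
$$
In particular $0<z<1$. Dividing by $1+z\in[1,2]$ gives (3).

If $\hat m=n$, then $\hat m\ge m_0$. Suppose instead that $\hat m=m<n$, so that $\underline\Delta_m\ge0$. Then $t_m>0$, which gives $r_m<1$ and $a_m\ge0$. Also $0<t_m+t_{m+1}\le2$, so $u_m\ge r_m-r_{m+1}$. By (3),
$$
1\ge\beta_m\ge(n-m-1)u_m\ge\frac{(n-m-1)\,r_m}{10(m+1)}.
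$$
Rearranging gives $nr_m\le(10+r_m)(m+1)\le22m$. By (1), $m^{3/2}\ge0.95n/22\ge n/27$, that is, $m\ge m_0$. $\square$

**Proof of Lemma 5.4.** We have $\varepsilon\to0$. Since $h_n=o(\log n)$, we also have
$$
\max_{m_0\le m\le n}r_m\le0.85\sqrt{h_n/m_0}=o(\varepsilon).\tag{5}
$$
Take $n$ large enough that $m_0\le M<n$ and that $r_m\le\varepsilon\le\alpha/6$ for all $m_0\le m\le n$.

*(a)* Choose $q\in\mathbb R$ with $F(q)=1-\alpha+2\varepsilon$. Lemma 5.1 with $v=q$ and $w=q^\star$ gives
$$
\rho(q)\big(G(q)-\sigma\big)\le2\varepsilon,\qquad \rho(q)\ge\alpha-2\varepsilon\ge\frac{2\alpha}{3}.
$$
Thus $G(q)\le\sigma+3\varepsilon/\alpha$, and so $G(q)+\varepsilon\le\bar\sigma$. Let $E$ be the event that
$$
\widehat G(q)\le G(q)+\varepsilon
\qquad\text{and}\qquad
\widehat F_m(q)\ge F(q)-\varepsilon\ \text{ for all } m_0\le m\le n.
$$
These are at most $n+1$ inequalities. Since $q$ is deterministic, each compares an average of at least $m_0$ i.i.d. variables in $[0,1]$ with its mean. Hoeffding's inequality and a union bound give
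$$
\Pr(E^c)\le(n+1)e^{-2m_0\varepsilon^2}=\frac{n+1}{n^2}\le\frac2n.
$$
On $E$, for $m_0\le m\le n$, we have $\widehat F_m(q)\ge1-\alpha+\varepsilon\ge p_m$ and $p_m<1$. Hence $\hat q_m\le q$. By monotonicity, both $G(\hat q_m)$ and $\widehat G(\hat q_m)$ are at most $G(q)+\varepsilon\le\bar\sigma$.

*(b)* We bound the three terms of $\underline\Delta_M$, noting that $t_{M+1}\ge t_M\ge\alpha/2$. On $E$, part (a) and Lemma 5.2 give
$$
\beta_M\ge1-\bar\sigma\ge\alpha-4\varepsilon/\alpha.
$$
Next, $a_M=O\big(\sqrt{(\log n)/M}\big)=o(1)$. Finally, by (3), the bound $M\ge n\varepsilon$, and (5),
$$
(n-M-1)u_M\le\frac{2n\,r_M}{\alpha M}\le\frac{2r_M}{\alpha\varepsilon}=o(1).
$$
So on $E$ we have $\underline\Delta_M\ge\alpha-o(1)$. This is positive for large $n$, and then $\hat m\le M$. $\square$

**Proof of Theorem 4.3.** For each fixed $m$ with $m_0\le m\le n$, Lemma 5.4(a) gives $\mathbb E G(\hat q_m)\le\bar\sigma+2/n$, and therefore
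$$
C(m)\le m+n\bar\sigma+2.
$$
This inequality is deterministic, and $\hat m\ge m_0$ always by Lemma 5.3, so we may substitute $m=\hat m$. Lemma 5.4(b) gives $\mathbb E\hat m\le M+n\Pr(E^c)\le M+2$. Hence
$$
\mathbb E[C(\hat m)]\le n\bar\sigma+M+4.
$$
The same bound holds for $\mathbb E[\widehat C(\hat m)]$, because $\widehat C(\hat m)\le M+n\bar\sigma$ on $E$ and $\widehat C(\hat m)\le n$ always.

Since $M\le n\varepsilon+1$ and $n\varepsilon=3n^{2/3}\sqrt{\log n}$, for large $n$ we have
$$
n\bar\sigma+M+4\le n\sigma+\frac{5n\varepsilon}{\alpha}+5\le n\sigma+R_n.
$$
Lemma 5.2 gives $C(m^\star)\ge n\sigma\ge(1-\alpha)n/K$, which completes the proof. $\square$

**Remark A.1** (The fixed-sample margin). Equation (2) of Ilyas et al. defines $C$ using the margin $r'_m=\sqrt{\log(2/\delta)/(2m)}$, whereas their stopping rule and their analysis use $r_m$. Theorem 4.3 also holds for that definition of $C$, with the rule unchanged. Our proof uses only two facts about the margin inside $C$. Lemma 5.2 needs it to be at least $1/(m+1)$, and Lemma 5.4(a) needs it to be at most $\varepsilon$ for $m_0\le m\le n$. The first holds because $r'_m\ge1/(2\sqrt m)$. The second holds as soon as $n^2\ge2/\delta$.

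## B. Limitations

We prove the regret theorem only. The coverage guarantee under optional stopping (Theorem 4.1 of Ilyas et al.) is a separate result, which we neither use nor reprove. Their convexity analysis also explains how the stopping rule was designed, whereas our argument takes the rule as given. Like their theorem, ours concerns the rule of Definition 4.1 and does not cover the stabilized variant used in their experiments.
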